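\documentclass[12pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\w{\mathbf{w}}
\def\W{\mathbf{W}}
\def\Z{\mathbf{Z}}
\def\V{\mathbf{V}}
\def\bv{\mathbf{v}}
\def\bu{\mathbf{u}}
\def\br{\mathbf{r}}
\def\be{\mathbf{e}}
\def\bxi{\boldsymbol{\xi}}
\def\bmu{\boldsymbol{\mu}}
\def\R{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\avg}{avg}

\title{Greedy Group Selection in Generalized Linear Models\\ beyond the Quadratic Sample Size Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a linear model with $m$ groups of size $q$, forward-backward greedy selection identifies the $\bar k$ relevant groups from order $\bar k(q+\log m)$ observations. For logistic regression with a deterministic design, the known guarantees need a sample size that is at least quadratic in $\bar k$. We show that selection by maximum likelihood really does fail below a quadratic sample size, and that a nearly linear sample size is nevertheless enough. We propose a polynomial-time greedy algorithm in which the likelihood refit is replaced by randomized passes through the data. Under a group sparse eigenvalue condition, with bounded covariates and linear predictors, it recovers the relevant groups once $n\gtrsim\bar kq\log^3n$, at the signal strength that greedy selection uses in the linear model. It also attains refined selection and estimation bounds when some groups are weak. The guarantee covers logistic, Poisson and the other standard canonical generalized linear models. Finally, we prove that every method needs order $\bar kq\log\bar k$ observations in logistic regression, even with an orthogonal design and signals of the largest possible order. Thus the logarithmic saving in sample size that group structure gives in linear models can disappear.
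\end{abstract}

\noindent{\small{\bf Key Words:} entropy dissipation, group sparsity, incidental parameters, logistic regression, stepwise selection}

\section{Introduction}

In many high-dimensional regression problems the features come in known groups, and only a few groups affect the response. Let $\x_1,\dots,\x_n\in\R^p$ be the rows of a deterministic design matrix $X$. The responses are independent, and the law of the $i$th response depends on $\eta_i=\x_i^T\w^*$. The coordinates are partitioned into $m$ groups of size at most $q$, indexed by a set $G$. Write $\bar G=\{g:\w_g^*\ne0\}$, $\bar k=|\bar G|$ and $k_*=\bar kq$. The aim is to identify $\bar G$ and to estimate $\w^*$, where $p$ may be much larger than $n$. The usual benchmark is the oracle estimator
\begin{equation}\label{eq:oracle}
\bar\w=\operatorname{argmin}\{Q(\w):\ \w_g=0\text{ for all }g\notin\bar G\},
\end{equation}
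where $Q$ is the negative log-likelihood divided by $n$.

\citet{qian} proved that their interactive greedy algorithm (IGA) returns $\bar G$ and $\bar\w$ when
\begin{equation}\label{eq:betamin}
\min_{g\in\bar G}\|\w_g^*\|^2\ge C\Lambda,\qquad \Lambda:=\frac{q+\log m}{n}.
\end{equation}
In the linear model they need only a group sparse eigenvalue condition, which typical designs satisfy when $n\gtrsim k_*+\bar k\log m$. This is the benefit of group sparsity, since methods that ignore the groups need $n\gtrsim k_*\log p$. In logistic regression they also assume
\begin{equation}\label{eq:quadratic}
\bar k^2(q+\log m)=o(n),
\end{equation}
and they leave other generalized linear models (GLMs) for future work. Condition \eqref{eq:quadratic} loses a factor $\bar k$, which usually exceeds everything gained from the groups. Yet classification is their motivating application, and its sensor readings are far from an independent sample of a known distribution.

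In this paper we determine, up to logarithmic factors, the sample size needed for group selection in GLMs with a deterministic design. The obstacle turns out to be the benchmark \eqref{eq:oracle} itself. Its bias is small in $\ell_2$ norm but can concentrate on one group. We therefore keep the interactive forward-backward scheme and replace the likelihood fit. We call the result the {\bf E}xchange {\bf G}reedy {\bf A}lgorithm (EGA).

\section{Related Work and Contribution}

\subsection{Related Work}

The benefit of group sparsity in linear models was established for the group Lasso by \citet{huang} and \citet{lounici}. \citet{qian} obtained it for greedy methods by extending the forward-backward algorithm of \citet{zhang}. For $\ell_2$ estimation, GLMs behave much like linear models \citep{negahban}. However, an $\ell_2$ bound yields exact selection only if $\min_{g\in\bar G}\|\w_g^*\|^2\gtrsim\bar k\Lambda$. When $\|\w^*\|$ is bounded, this again forces a quadratic sample size.

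Selection at the level \eqref{eq:betamin} requires control of every single group. Existing proofs obtain it by expanding the likelihood equations, and they bound the remainder under conditions like \eqref{eq:quadratic} or stronger ones \citep{fan,li,loh}. Sharper results are available for Gaussian designs \citep{salehi,mazumdar}, and they rely on that distribution. Table~\ref{tab} summarizes the position.

\begin{table}[ht]
\caption{Orders of sample size for exact selection with bounded covariates. The two lower bounds hold in the regimes stated in the theorems.}\label{tab}
\centering\small
\begin{tabular}{llll}
\toprule
Method & Model & Sample size & Reference\\
\midrule
IGA & linear & $k_*+\bar k\log m$ & \citet{qian}\\
Nonconvex penalty, $q=1$ & logistic & $\bar k^3\log m$ & \citet{loh}\\
IGA & logistic & $\bar k^2(q+\log m)$ & \citet{qian}\\
\midrule
EGA & canonical GLM & $k_*\log^3n+\bar k\log m$ & Theorems~\ref{thm:main}, \ref{thm:glm}\\
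IGA, best subset (necessary) & logistic & $k_*^2/(q+\log m)$ & Theorem~\ref{thm:mle}\\
Any method (necessary) & logistic & $k_*\log\bar k$ & Theorem~\ref{thm:lower}\\
\bottomrule
\end{tabular}
\end{table}

The bias behind these conditions is the incidental parameter bias of \citet{neyman}; see also \citet{portnoy} and \citet{sur}. For a given model of dimension $d$ and independent, identically distributed data, \citet{lin} show that the jackknife lowers the requirement from $n\gg d^2$ to about $n\gg d^{3/2}$. Selection raises two further difficulties. The models visited by a greedy algorithm are misspecified, and they are chosen from the same data that are used to fit them.

Several ingredients below are borrowed. Using a logistic response as the random input of a reversible Markov chain, so that the invariant law is known exactly, is an idea from rating systems in psychometrics \citep{brinkhuis,bolsinova}. Combining entropy dissipation with the logarithmic Sobolev inequality of \citet{gross} is standard for sampling algorithms \citep{vempala}. We pass from entropy bounds to tail bounds by the conditioning argument of \citet{marton}, and we add and prune in batches as in \citet{needell}. The minimax lower bound uses moment matching \citep{lepski,wu}.

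\subsection{Our Contribution}

This review leaves three questions. (1) Can groups be selected in a GLM under \eqref{eq:betamin} from a nearly linear number of observations, with no distributional assumption on the design? (2) Is \eqref{eq:quadratic} only an artifact of the analysis of IGA? (3) Is the linear-model sample size $k_*+\bar k\log m$ enough?

\begin{itemize}
\item The answer to the first question is yes, and this is our main result. EGA attains the refined selection and estimation bounds of IGA with \eqref{eq:quadratic} replaced by $k_*\log^3n\lesssim n$. To our knowledge this is new even for ordinary sparsity, $q=1$. The main tool is an entropy inequality that remains valid when relevant groups are omitted and when the law of the data is perturbed.
\item The answer to the second question is no. On an orthogonal design, IGA, its gradient variant and best subset selection all fail below a quadratic sample size. The failure threshold matches \eqref{eq:quadratic} when $q\gtrsim\log m$.
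\item The answer to the third question is also no. Every method needs order $k_*\log\bar k$ observations.
\end{itemize}

Section~\ref{sec:alg} describes the algorithm and Section~\ref{sec:theory} states the results. All proofs are in the Supplement.

\section{Our Proposal}\label{sec:alg}

Let $\sigma(u)=1/(1+e^{-u})$. For $S\subset G$, let $X_S$, $\x_{i,S}$ and $\w_S$ denote restrictions to the groups in $S$. The algorithm takes responses $y_i\in\{0,1,*\}$ for which the odds of $1$ against $0$ equal $e^{\eta_i}$. In logistic regression the value $*$ never occurs. Section~\ref{sec:glm} reduces other GLMs to this form.

\subsection{A Heuristic Example}

Consider a full factorial experiment with $D$ cells and $T$ binary observations in each cell, so that $n=TD$. With $\pm1$ coding the columns are orthogonal, and the intercept is the average of the cell logits. In the saturated model, the fitted logit of a cell with true logit $\eta$ has bias about $\sinh(\eta)/T$. Averaging over cells reduces the noise to order $n^{-1/2}$ but need not reduce the bias. If $n\ll D^2$, a zero intercept can therefore look highly significant.

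Now fit a single cell in another way. Keep a state $w$. On reading a response $y\in\{0,1\}$, draw $\tilde y\sim{\rm Bernoulli}\{\sigma(w+\gamma(y-\frac12))\}$ and move to $w+\gamma(y-\tilde y)$. This is a stochastic gradient step with a randomized prediction. It leaves $N(\eta,\gamma)$ exactly invariant, whatever the value of $\eta$, so in equilibrium there is no bias of any order.

The chain moves on a lattice and cannot reach this equilibrium unaided. We occasionally add a little Gaussian noise, which changes only the variance of the equilibrium law. We also add a restoring move, because the logistic drift saturates far from the truth.

\subsection{Exchange Fit}

Let $B$ be a known bound on $\max_i|\eta_i|$. Put $L=\lceil\log_2n\rceil$ and
\[
f(u)=L^{-1}\log\bigl(1+e^{L(u-B-5)}\bigr),\qquad \chi(u)=f(u)-f(-u).
\]
Fix a group set $S$, a state $\W$ indexed by the features of $S$, and a step size $\gamma$. A \emph{step} with observation $i$ is defined as follows. Put $\x=\x_{i,S}$, $u=\x^T\W$ and $\tau=\gamma\|\x\|^2$. A fair coin chooses one of two moves.
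\begin{itemize}
\item \emph{Exchange move.} If $y_i=*$, set $r=0$. Otherwise draw $\tilde y\sim{\rm Bernoulli}\{\sigma(u+\tau(y_i-\frac12))\}$ and set $r=y_i-\tilde y$.
\item \emph{Restoring move.} Set $r=-\chi(u)$.
\end{itemize}
The new state is $\W+\gamma r\x$. If $S=\emptyset$, then $u=\tau=0$. Algorithm~\ref{alg:chain} uses each observation at most once.

\begin{algorithm}[ht]
\caption{One run of the exchange chain on $S$.}\label{alg:chain}
\begin{algorithmic}[1]
\STATE Set $\gamma=\gamma_0:=A_0L/n$, $N=\lfloor n/(4L)\rfloor$ and $\br=\mathbf 0\in\R^n$.
\STATE Put the observations in uniformly random order, and draw $\W\sim N(\mathbf 0,\gamma I)$.
\FOR{epoch $=1,\dots,L$}
\STATE Draw $j$ uniformly from $\{0,\dots,N-1\}$ and take steps with the next $j$ observations.
\STATE Add an independent $N(\mathbf 0,\gamma I/L)$ vector to $\W$, and then set $\gamma\leftarrow(1+1/L)\gamma$.
\ENDFOR
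\STATE Set $\W^{\rm out}=\W$.
\STATE Take steps with the next $\lfloor n/4\rfloor$ observations, storing the value $r$ of observation $i$ as $r_i$.
\RETURN $(\W^{\rm out},\br)$
\end{algorithmic}
\end{algorithm}

The routine ${\rm Fit}(S)$ averages $(\W^{\rm out},\br)$ over $mn^5$ independent runs on the same data. This number comes from a crude variance bound. Denote the averages by $(\hat\w^S,\hat\br^S)$, where $\hat\w^S$ is extended by zero outside $S$. Define the score $\bv^S=X^T\hat\br^S/n$. The pair $(\hat\w^S,\bv^S)$ replaces the likelihood fit on $S$ and its negative gradient.

\subsection{EGA Algorithm}

Algorithm~\ref{alg:ega} takes an upper bound $k$ on $\bar k$ and, like IGA, an interaction parameter $\lambda\in(0,1]$. In Line 6 a human operator may choose any batch whose scores are within a factor $\lambda$ of the scores left out. Taking the largest scores is always admissible. The constants $A_0,A_1,\Gamma$ and $R$ are fixed in the proof.

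\begin{algorithm}[ht]
\caption{EGA algorithm.}\label{alg:ega}
\begin{algorithmic}[1]
\STATE Set $S=\emptyset$, $\theta=\sqrt{A_1\Lambda}$ and $k_\lambda=\lceil\Gamma k/\lambda^2\rceil$.
\FOR{round $=1,\dots,2L$}
\FOR{forward step $=1,\dots,R$}
\STATE Call ${\rm Fit}(S)$ and let $\mathcal A=\{g\notin S:\|\bv_g^S\|>\theta\}$.
\STATE If $|\mathcal A|\le k_\lambda$, set $J=\mathcal A$.
\STATE Otherwise choose $J\subset\mathcal A$ with $|J|=k_\lambda$ and $\min_{g\in J}\|\bv_g^S\|\ge\lambda\max_{g\notin S\cup J}\|\bv_g^S\|$.
\STATE Set $S\leftarrow S\cup J$.
\ENDFOR
\STATE Backward step: call ${\rm Fit}(S)$ and delete every group with $\|\hat\w_g^S\|\le\theta$. If more than $k$ groups remain, keep the $k$ groups with the largest $\|\hat\w_g^S\|$.
\ENDFOR
\RETURN $\hat G=S$, and $\hat\w=\hat\w^{\hat G}$ from a last call ${\rm Fit}(\hat G)$
\end{algorithmic}
\end{algorithm}

\section{Theoretical Results}\label{sec:theory}

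\subsection{A General Setting}

Throughout, $n,m\ge2$, and $B,M\ge1$ are constants.

\begin{assumption}\label{ass:y}
The responses $y_i\in\{0,1,*\}$ are independent, with $\Pr(y_i=1)=e^{\eta_i}\Pr(y_i=0)$, $\Pr(y_i=0)\ge1/M$ and $|\eta_i|\le B$.
\end{assumption}

\begin{assumption}\label{ass:x}
Every $S\subset G$ with $|S|\le s$ satisfies $M^{-1}I\preceq X_S^TX_S/n\preceq MI$.
\end{assumption}

Assumption~\ref{ass:x} is the usual group sparse eigenvalue condition. The constant $M$ need not be close to one, and there is no incoherence condition. Define
\[
H=\max_i\max_{|S|\le s}\|\x_{i,S}\|^2 .
\]
For bounded covariates, $H=O(sq)$.

\begin{theorem}\label{thm:main}
There are constants $C,A_0,A_1,\Gamma,R$, depending only on $B$ and $M$, with the following property. Let $k\ge\max(\bar k,1)$, and suppose that Assumptions~\ref{ass:y} and \ref{ass:x} hold with
\[
s\ge Ck/\lambda^2\qquad\text{and}\qquad n\ge CH\log^3n.
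\]
Let $\Delta=|\{g\in\bar G:\|\w_g^*\|^2<C\Lambda\}|$ be the number of weak groups. Then EGA runs in time polynomial in $n$ and $p$. With probability at least $1-1/m$, whatever admissible choices the operator makes,
\begin{itemize}
\item $|\hat G\setminus\bar G|+|\bar G\setminus\hat G|\le C\Delta$, so that $\hat G=\bar G$ under \eqref{eq:betamin};
\item $\max_{g\in G}\|\hat\w_g-\w_g^*\|^2\le C(1+\Delta)\Lambda$.
\end{itemize}
Moreover, for each $t\ge1$, with probability at least $1-1/m-e^{-t}$,
\[
\|\hat\w-\w^*\|^2\le C\,\frac{k_*+\Delta\log m+t}{n}.
\]
\end{theorem}

Take $k\asymp\bar k$, a fixed $\lambda$ and bounded covariates. Then the only sample size requirement beyond Assumption~\ref{ass:x} is $n\gtrsim k_*\log^3n$, which does not involve $m$. Designs such as random sign matrices satisfy Assumption~\ref{ass:x} when $n\gtrsim s(q+\log m)$, and this gives the entry in Table~\ref{tab}. The parameter $\lambda$ affects $s$ but not the error bounds.

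The signal condition has no extra logarithmic factor. When $q=O(\log m)$ and $m\ge2\bar k$, it matches the standard lower bound of order $(\log m)/n$ from Fano's inequality. When $q\gg\log m$, weaker groups can be selected in the Gaussian sequence model \citep{butucea}, and we do not pursue that refinement.

\subsection{Sparse Generalized Linear Models}\label{sec:glm}

Suppose that we observe independent $z_i$ with densities $\exp\{\eta_iz-\Psi(\eta_i)\}$ with respect to a known measure $\nu$ on $\R$. In Poisson regression we may put $y_i=z_i$ if $z_i\le1$ and $y_i=*$ otherwise. A similar recoding exists in general.

\begin{theorem}\label{thm:glm}
Suppose that $\nu$ has at least two atoms or a nonzero absolutely continuous part. Suppose that all $\eta_i$ lie in a compact interval $\mathcal I$ on which $\Psi$ is finite. After a randomized recoding of each response and a fixed rescaling of the output, EGA satisfies Theorem~\ref{thm:main}, with this model in place of Assumption~\ref{ass:y} and with constants depending only on $\nu$, $\mathcal I$ and $M$.
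\end{theorem}

This covers the binomial, Poisson, negative binomial, gamma and inverse Gaussian models with canonical link and known dispersion. Since the design is arbitrary, the results can also be applied conditionally. For example, in a binary linear-chain conditional random field, the even labels given the odd labels follow a logistic regression with one extra covariate, the sum of the two neighboring labels. Theorem~\ref{thm:main} applies whenever that conditional model meets its conditions.

\subsection{Sparse Logistic Regression}

We now give two negative results. Let $k$ and $q$ be powers of $4$, with $q=1$ allowed, and let $\mathsf H_k$ be the Sylvester--Hadamard matrix of order $k$. Call $X$ a \emph{$(k,q,T)$-factorial design} if $n=Tkq$, if its first $k$ groups form $T$ stacked copies of $\mathsf H_k\otimes\mathsf H_q$, and if Assumption~\ref{ass:x} holds with a fixed $M$. The simplest case is $m=k$, where $X$ has entries $\pm1$ and $X^TX=nI$. Further groups, such as columns of random signs, may be appended to make $p\gg n$.

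\begin{theorem}\label{thm:mle}
Consider logistic regression on $(k,q,T)$-factorial designs with $k\to\infty$ and
\[
kq\log(kq)+k\log m\ \ll\ n\ \ll\ \frac{k^2q^2}{q+\log m}.
\]
For every constant $C$ and all large $k$, there is a vector $\w^*$ satisfying \eqref{eq:betamin}, with $\bar k=k-1$ and $\max_i|\eta_i|\le4$, such that
\begin{equation}\label{eq:ratio}
\frac{\max_{g\notin\bar G}\|\nabla_gQ(\bar\w)\|}{\min_{g\in\bar G}\|\bar\w_g\|}\to\infty\quad\text{in probability.}
\end{equation}
Moreover, with probability tending to one,
\begin{itemize}
\item for fixed $\lambda$, no stopping threshold makes IGA or its gradient variant return $\bar G$;
\item $\bar G$ does not maximize the likelihood among sets of $\bar k$ groups.
\end{itemize}
\end{theorem}

For instance, take $q=1$, $m=k$ and $n\asymp k^{3/2}$, and let $C$ be large. Then exhaustive likelihood search with known sparsity fails with probability tending to one, while EGA succeeds with probability tending to one.

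\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Consider logistic regression on $(k,q,T)$-factorial designs with $k\to\infty$, $q\le\sqrt k$ and $n\le c\,kq\log k$. Let $\Theta$ be the set of vectors $\w^*$ with $\bar k\le k$, $\max_i|\eta_i|\le4$ and $\min_{g\in\bar G}\|\w_g^*\|\ge1/(4\sqrt k)$. Then
\[
\inf_{\hat G}\ \sup_{\w^*\in\Theta}\Pr(\hat G\ne\bar G)\ge\tfrac12-o(1),
\]
where the infimum is over all selectors.
\end{theorem}

Bounded linear predictors force $\|\w^*\|=O(1)$, so $k^{-1/2}$ is the largest order of signal that $k$ groups can share. Take $q\asymp\log m\asymp\log k$. In the linear model, IGA selects correctly on $\Theta$ as soon as $n/(kq)\to\infty$ \citep[Theorem 4.4]{qian}. In logistic regression every method needs $n\gtrsim kq\log p$, which is the sample size associated with ignoring the groups.

\section{Conclusion}

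For group selection in GLMs with a deterministic design, the quadratic sample size is a cost of fitting by maximum likelihood. With a different fit, forward-backward selection succeeds from a nearly linear number of observations, and one logarithmic factor cannot be removed. Our upper and lower bounds differ by two powers of a logarithm, and we leave this gap open. The results are theoretical. The tuning constants depend on $B$ and $M$, the number of runs has not been optimized, and we report no experiments. The exchange move relies on the canonical link, so models such as probit regression need another idea.

\newpage
\appendix
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}
\begin{center}{\Large Supplement}\end{center}

Supplements~\ref{sup:main}--\ref{sup:lower} prove the theorems, and Supplement~\ref{sup:lemmas} contains the lemmas. The letters $c$ and $C$ denote positive constants that may change from line to line. In the proof of Theorem~\ref{thm:main} and its lemmas they depend only on $B$ and $M$. For $S\subset G$, put
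\[
a(S)=\|\w^*_{\bar G\setminus S}\|^2,\qquad D(S)=|S\setminus\bar G|+|\bar G\setminus S|,\qquad b(S)=\Lambda D(S).
\]
The assumptions give $\|\w^*\|^2\le MB^2$ and $\bar k\le n$. Taking traces in Assumption~\ref{ass:x} shows that a set of at most $s$ groups has at most $MH$ features. In particular $H\ge1/M$, so the hypothesis $n\ge CH\log^3n$ lets us assume that $n$ exceeds any given constant.

\section{Proof of Theorem~\ref{thm:main}}\label{sup:main}

Let $A_0$ and $C_0\ge1$ be the constants of Lemmas~\ref{lem:mean} and \ref{lem:uniform}. Put
\[
\Gamma=256C_0^3,\quad C_1=64C_0^2,\quad c_1=\frac1{16C_0^3},\quad \epsilon=\frac{2C_0}{A_1},\quad A_2=C_1A_1.
\]
Choose first $R\ge2$ and then $A_1$ so large that
\begin{equation}\label{eq:choice}
R\epsilon\le1\quad\text{and}\quad 9C_0\{(1-c_1)^R+4C_1R\epsilon\}+18C_1\epsilon\le\tfrac12 .
\end{equation}
Call $g\in\bar G$ weak if $\|\w_g^*\|^2<A_2\Lambda$, and let $\Delta$ count these groups. This suffices, since enlarging the constant only increases $\Delta$. Every $S$ satisfies
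\begin{equation}\label{eq:count}
\Lambda|\bar G\setminus S|\le a(S)/A_2+\Lambda\Delta .
\end{equation}

EGA makes $2L(R+1)+1\le\sqrt n$ calls to Fit, each of polynomial cost. Every set it visits has $|S\cup\bar G|\le2k+Rk_\lambda\le s$. By Lemma~\ref{lem:uniform}, with probability at least $1-1/m$, every call satisfies
\begin{align}
\|\bv_J^S\|^2+\|(\hat\w^S-\w^*)_{J\cap S}\|^2&\le C_0\{a(S)+b(S)+\Lambda|J|\}\quad\text{for all }|J|\le s,\label{eq:U1}\\
\langle\w^*_{\bar G\setminus S},\bv^S_{\bar G\setminus S}\rangle&\ge a(S)/C_0-C_0b(S).\label{eq:U2}
\end{align}
We work on this event.

\emph{One forward step.} Let $J$ be the added batch and $\mathcal M=\bar G\setminus S$. Write $(a,b)$ and $(a^+,b^+)$ for the values before and after the step. Since $A_1\Lambda|J|\le\|\bv_J\|^2$, inequality \eqref{eq:U1} gives
\begin{equation}\label{eq:batch}
\Lambda|J|\le\epsilon(a+b),\qquad \|\bv_J\|^2\le2C_0(a+b),\qquad b^+\le b+\epsilon(a+b).
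\end{equation}
By the choice of $J$, each $g\in\mathcal M\setminus J$ has $\|\bv_g\|^2\le\max\{\theta^2,\|\bv_J\|^2/(\Gamma k)\}$. Summing over these at most $k$ groups and using \eqref{eq:count},
\[
\|\bv_{\mathcal M\setminus J}\|^2\le a/C_1+\theta^2\Delta+2C_0(a+b)/\Gamma .
\]
Suppose that $a>C_1(b+\theta^2\Delta)$. Then the right side is at most $3a/C_1\le a/(16C_0^2)$, and $\|\bv_J\|^2\le4C_0a$. Since $\|\w^*_{\mathcal M\cap J}\|^2=a-a^+$, inequality \eqref{eq:U2} and Cauchy--Schwarz give
\[
\frac{3a}{4C_0}\le\langle\w^*_{\mathcal M},\bv_{\mathcal M}\rangle\le\sqrt{a-a^+}\sqrt{4C_0a}+\frac a{4C_0}.
\]
Hence $a-a^+\ge c_1a$. As $a^+\le a$ always, in either case
\begin{equation}\label{eq:forward}
a^+\le\max\{(1-c_1)a,\ C_1(b+\theta^2\Delta)\}.
\end{equation}

\emph{The forward steps of one round.} Let the round start from $(a,b)$. By \eqref{eq:batch} and the monotonicity of $a(S)$, all values of $b(S)$ during the forward steps are at most
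\[
b+\{(1+\epsilon)^R-1\}(a+b)\le3b+2R\epsilon a.
\]
Let $S^+$ be the set after the $R$ steps, and put $\Sigma=a(S^+)+b(S^+)$. Iterating \eqref{eq:forward} gives
\begin{equation}\label{eq:round}
\Sigma\le\{(1-c_1)^R+4C_1R\epsilon\}a+6C_1b+C_1\theta^2\Delta .
\end{equation}

\emph{The backward step.} Put $\bu=\hat\w^{S^+}-\w^*$, and define three disjoint subsets of $S^+$:
\begin{itemize}
\item $J_1$ contains the relevant groups that are not weak and have $\|\hat\w_g^{S^+}\|\le\theta$;
\item $J_2$ contains the relevant groups that exceed the threshold but are not kept;
\item $J_3$ contains the irrelevant groups that are kept.
\end{itemize}
For $g\in J_1$ we have $\|\bu_g\|\ge\|\w_g^*\|/2\ge\theta$, and for $g\in J_3$ we have $\|\bu_g\|>\theta$. If $J_2\ne\emptyset$, then exactly $k\ge\bar k$ groups are kept. Therefore $|J_3|\ge|J_2|$ and $\|\hat\w^{S^+}_{J_2}\|\le\|\bu_{J_3}\|$. With $J=J_1\cup J_2\cup J_3$, it follows that
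\[
\theta^2|J|\le2\|\bu_J\|^2,\qquad \|\w^*_{J_1\cup J_2}\|^2\le4\|\bu_J\|^2 .
\]
The first inequality and \eqref{eq:U1} give $\Lambda|J|\le2\epsilon\Sigma$ and $\|\bu_J\|^2\le2C_0\Sigma$. All other deleted relevant groups are weak. Using \eqref{eq:count}, the values after the backward step satisfy
\begin{equation}\label{eq:backward}
a'\le9C_0\Sigma+A_2\Lambda\Delta,\qquad
b'\le\Lambda|J_3|+a'/A_2+\Lambda\Delta\le3\epsilon\Sigma+2\Lambda\Delta .
\end{equation}

\emph{Conclusion.} Let $\Sigma_\ell$ be the value of $\Sigma$ in round $\ell$. By \eqref{eq:choice}, \eqref{eq:round} and \eqref{eq:backward},
\[
\Sigma_{\ell+1}\le\Sigma_\ell/2+C\Lambda\Delta.
\]
Also $\Sigma_1\le C(1+\Lambda\bar k)\le Cn\Lambda$. After $2L$ rounds we get $a(\hat G)+b(\hat G)\le C\Lambda(1/n+\Delta)$. If $\Delta=0$, this forces $D(\hat G)<1$, and so $\hat G=\bar G$. Thus in all cases
\begin{equation}\label{eq:final}
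a(\hat G)+b(\hat G)\le C\Lambda\Delta,
\end{equation}
which proves the first claim.

For the second claim, apply \eqref{eq:U1} with $J=\{g\}$ if $g\in\hat G$, and use $\|\w_g^*\|^2\le a(\hat G)$ otherwise. The last claim follows from \eqref{eq:U3} in Lemma~\ref{lem:uniform} and \eqref{eq:final}, because $|\hat G|\le C\bar k$ and $q\Delta\le k_*$.\qed

\section{Proof of Theorem~\ref{thm:glm}}

There are $\delta>0$ and a nonzero measure $\rho$ with bounded support such that $\rho+\rho_\delta\le\nu$, where $\rho_\delta$ is the translate of $\rho$ by $\delta$. If $\nu$ has atoms at $z$ and $z+\delta$, put the smaller of their masses at $z$. If $\nu$ has an absolutely continuous part with density $\nu_0$, then by continuity of translation $\frac12\min\{\nu_0(z),\nu_0(z+\delta)\}$ is positive on a set of positive measure for small $\delta$. Restrict this density to a suitable bounded interval.

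Given $z_i$, set $y_i=0$ with probability $(d\rho/d\nu)(z_i)$, set $y_i=1$ with probability $(d\rho_\delta/d\nu)(z_i)$, and set $y_i=*$ otherwise. Then
\[
\Pr(y_i=0)=\int e^{\eta_iz-\Psi(\eta_i)}\rho(dz),\qquad \Pr(y_i=1)=e^{\delta\eta_i}\Pr(y_i=0).
\]
The convex function $\Psi$ is bounded above on $\mathcal I$, so the first probability is bounded away from zero. Thus Assumption~\ref{ass:y} holds for the coefficient vector $\delta\w^*$, after enlarging $M$ if necessary. Apply Theorem~\ref{thm:main} and divide the output by $\delta$.\qed

\section{Proofs of Theorems~\ref{thm:mle} and \ref{thm:lower}}\label{sup:lower}

All coefficient vectors in this section are supported on the first $k$ groups. Index their columns by $(g,h)$ and the $kq$ cells by $(j,l)$, where $g,j\in\mathbb F_2^{\log_2k}$ and $h,l\in\mathbb F_2^{\log_2q}$. The matrix entry is $(-1)^{g\cdot j+h\cdot l}$, and each cell holds $T$ observations. Write $\avg$ for the average over cells.

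Coefficient vectors correspond bijectively to arrays of cell logits $\eta_{j,l}$, and $\|\w\|^2=\avg\eta^2$. Group $0$ vanishes exactly when $\sum_j\eta_{j,l}=0$ for every $l$. On these coordinates $\nabla^2Q\preceq I/4$.

All Walsh coefficients of $(-1)^{j_1j_2+j_3j_4+\cdots}$ equal $\pm k^{-1/2}$. Let $\phi(j)$ be this function minus its mean, so that $|\phi|\le2$. The vector $\w^\phi$ with logits $\phi(j)$ has $\w_0^\phi=0$ and $\|\w_g^\phi\|=k^{-1/2}$ for $g\ne0$.

\begin{proof}[Proof of Theorem~\ref{thm:mle}]
The hypotheses give $T/\log(kq)\to\infty$, $k\Lambda\to0$ and $T^2\Lambda\to0$. With the given constant $C$, take
\[
\eta_{j,l}=(-1)^{j_1}+(-1)^{j_2}+(-1)^{j_1+j_2}+\sqrt{Ck\Lambda}\,\phi(j).
\]
Group $0$ is irrelevant, three groups have norm $1+o(1)$, and the other $k-4$ groups have squared norm $C\Lambda$. For large $k$ we have $|\eta_{j,l}|\le4$.

Let $\bar y_{j,l}$ be the cell frequencies and put $\epsilon_0=\sigma(-4)/4$. By Hoeffding's inequality, with probability tending to one, $|\bar y_{j,l}-\sigma(\eta_{j,l})|\le\epsilon_0$ in all cells. Work on this event. Let $F$ be a smooth function on $[0,1]$ that equals $\logit$ on $[\epsilon_0,1-\epsilon_0]$. Taylor's formula gives the unconditional moments
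\[
\E F(\bar y_{j,l})=\eta_{j,l}+T^{-1}\sinh\eta_{j,l}+O(T^{-3/2}),\qquad \operatorname{Var}F(\bar y_{j,l})=O(1/T).
\]
Here $\avg\eta=0$ and $\avg\sinh\eta\to(\sinh3-3\sinh1)/4>1$. The variance of $\avg F(\bar y)$ is $O(1/n)=o(T^{-2})$. Hence $\avg\logit\bar y\ge1/T$ with probability tending to one.

By monotonicity, for each $l$ there is $\omega_l\in[-\epsilon_0,\epsilon_0]$ with $\sum_j\logit(\bar y_{j,l}-\omega_l)=0$. The logits $\bar\eta_{j,l}=\logit(\bar y_{j,l}-\omega_l)$ are those of $\bar\w$, because their residuals depend only on $l$ and so lie in the span of group $0$. Moreover, $\|\nabla_0Q(\bar\w)\|^2=\avg\omega^2$. Since $\logit$ is Lipschitz on $[\epsilon_0,1-\epsilon_0]$,
\[
1/T\le\avg(\logit\bar y-\bar\eta)=O\bigl(\|\nabla_0Q(\bar\w)\|\bigr).
\]
Next, $\avg\{(\bar\eta-\eta)\omega\}=0$, so
\[
c\avg(\bar\eta-\eta)^2\le\avg\{(\bar\eta-\eta)(\sigma(\bar\eta)-\sigma(\eta))\}=\avg\{(\bar\eta-\eta)(\bar y-\sigma(\eta))\}.
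\]
Thus $\|\bar\w-\w^*\|^2=O_p(1/T)$. One of the $k-4$ small groups therefore has squared error $O_p(1/(Tk))=O_p(q/n)$. This gives $\min_{g\in\bar G}\|\bar\w_g\|=O_p(\sqrt\Lambda)=o_p(1/T)$, which proves \eqref{eq:ratio} with $g=0$ in the numerator.

Let $g$ attain the minimum. If IGA stops at $\bar G$ with threshold $\delta$, then its estimate is $\bar\w$. Its termination test gives $2\|\nabla_0Q(\bar\w)\|^2<\delta$. Each of its recorded forward gains is at least $\lambda\delta$, so its last backward test gives $\|\bar\w_g\|^2/8\ge\lambda\delta/2$. Hence $\|\nabla_0Q(\bar\w)\|/\|\bar\w_g\|\le(8\lambda)^{-1/2}$, an event whose probability tends to zero.

For the gradient variant with threshold $\varepsilon$, termination gives $\|\nabla_0Q(\bar\w)\|<\varepsilon$, and each forward gain is at least $2\lambda^2\varepsilon^2/M$. The same argument applies.

Finally, set group $g$ of $\bar\w$ to zero and group $0$ to $-4\nabla_0Q(\bar\w)$. This keeps the number of groups and changes $Q$ by at most $\|\bar\w_g\|^2/8-2\|\nabla_0Q(\bar\w)\|^2$. That quantity is negative with probability tending to one.
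\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $k'=\lceil k^{7/8}\rceil$ and $\epsilon=\sqrt{kq}/(2k')\le k^{-1/8}$. Since $T\le c\log k$, Lemma~\ref{lem:moments} applies with this $\epsilon$ if $c$ is small enough. Fix $k'$ cells of the form $(j,0)$. Add to their logits $\phi(j)$ independent perturbations $\delta_j\in[-1,1]$ from that lemma, with mean $0$ under a prior $\Pi_0$ and mean $\epsilon$ under a prior $\Pi_1$. The likelihood of a cell is a polynomial of degree $T$ in its success probability. Hence the two priors give exactly the same law of the data.

The coefficient vector is $\w^\phi+\bu$, where
\[
\|\bu_g\|=\frac{1}{k\sqrt q}\Bigl|\sum_j(-1)^{g\cdot j}\delta_j\Bigr| .
\]
By Hoeffding's inequality, all $k$ sums are within $\sqrt{kq}/4$ of their means, except with probability $2k\exp\{-kq/(32k')\}=o(1)$. The means have absolute value at most $k'\epsilon=\sqrt{kq}/2$. So under either prior, every group $g\ne0$ has norm at least $1/(4\sqrt k)$ with probability $1-o(1)$. Under $\Pi_1$ the same holds for group $0$.

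Let $\Pi_0'$ be obtained from $\Pi_0$ by setting group $0$ to zero. This changes each logit by at most $1$. Thus $\Pi_0'$ and $\Pi_1$ both give $\Theta$ probability $1-o(1)$. The change costs at most $n\|\bu_0\|^2/8$ in Kullback--Leibler divergence, and the prior mean of this cost is at most $Tk'/(8k)=o(1)$. By Pinsker's and Jensen's inequalities, the laws of the data under $\Pi_0'$ and $\Pi_1$ are at total variation distance $o(1)$.

Group $0$ is irrelevant under $\Pi_0'$, and it is relevant with probability $1-o(1)$ under $\Pi_1$. The two error probabilities of any selector therefore sum to at least $1-o(1)$.
\end{proof}

\section{Lemmas and Proofs}\label{sup:lemmas}

We write $\KL(\W\|\pi)$ for the divergence of the law of $\W$ from $\pi$. Besides the chain rule, convexity, data processing and Pinsker's inequality, we use three standard facts. Let $\pi=N(\w,\gamma I)$.
\begin{itemize}
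\item[(F1)] If $\Z$ has a smooth positive density $\nu$, then $\KL(\Z\|\pi)\le\frac\gamma2\E\|\nabla\log(\nu/\pi)(\Z)\|^2$ \citep{gross}.
\item[(F2)] Every random vector satisfies $\|\E\W-\w\|^2\le2\gamma\,\KL(\W\|\pi)$.
\item[(F3)] Sample $j$ matrices without replacement from a finite family of positive semidefinite $d\times d$ matrices, with norms at most $H$ and average $\succeq I/M$. The sample average is $\succeq I/(2M)$ except with probability $d\exp\{-j/(8MH)\}$ \citep[Theorem 2.2]{tropp}.
\end{itemize}

The first lemma lets us recover a derivative from a finite difference with exponentially small error.

\begin{lemma}\label{lem:scalar}
For $0<\alpha\le1$ there is a function $\psi$ such that, for all $z\in\R$, $0\le\psi(z)\le2+|z|$ and
\[
\bigl|\psi(z)-e^{-z-\alpha/2}\psi(z+\alpha)-z\bigr|\le Ce^{-1/\alpha}.
\]
\end{lemma}

\begin{proof}
Let $\varphi(z)=ze^{-z^2/(2\alpha)}$ and define
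\[
\psi(z)=e^{z^2/(2\alpha)}\sum_{j\ge0}\varphi(z+j\alpha)\quad(z\ge0),\qquad
\psi(z)=-e^{z^2/(2\alpha)}\sum_{j<0}\varphi(z+j\alpha)\quad(z<0).
\]
For $z\ge0$, unimodality of $\varphi$ on $[0,\infty)$ bounds the sum by
\[
\alpha^{-1}\int_z^\infty\varphi+\sup_{[z,\infty)}\varphi\le(2+z)e^{-z^2/(2\alpha)}.
\]
For $z<0$ we have $0\le\psi(z)\le\psi(-z)$.

Since $e^{-z-\alpha/2}e^{(z+\alpha)^2/(2\alpha)}=e^{z^2/(2\alpha)}$, the sums telescope, and the error is zero unless $-\alpha\le z<0$. On that interval it equals $e^{z^2/(2\alpha)}|\sum_{j\in\mathbb Z}\varphi(z+j\alpha)|$, and the first factor is at most $e^{1/2}$. Poisson summation gives
\[
\sum_{j\in\mathbb Z}e^{-(z+j\alpha)^2/(2\alpha)}=\sqrt{2\pi/\alpha}\,\sum_{l\in\mathbb Z}e^{-2\pi^2l^2/\alpha}\cos(2\pi lz/\alpha).
\]
Applying $-\alpha\,d/dz$, we get $|\sum_j\varphi(z+j\alpha)|\le\sqrt{2\pi/\alpha}\sum_l2\pi|l|e^{-2\pi^2l^2/\alpha}\le Ce^{-1/\alpha}$.
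\end{proof}

The next lemma is the core of the argument. It makes no regularity assumption on the law of the state, and it does not require the reference point $\w^\circ$ to fit the response.

\begin{lemma}\label{lem:step}
Let $L\ge2$, $\gamma>0$ and $\x,\w^\circ\in\R^d$. Put $\tau=\gamma\|\x\|^2$ and $\pi=N(\w^\circ,\gamma I)$, and suppose that $\alpha:=(L+1)\tau\le1/L$. Let $\mathsf p$ be a law on $\{0,1,*\}$ with $\mathsf p_1=e^\eta\mathsf p_0$, $\mathsf p_0\ge1/M$ and $|\eta|\le B$. Let $(\W,Y)$ have any joint law for which
\[
K=\KL(\W\|\pi)\quad\text{and}\quad\kappa=\E\,\KL\bigl({\rm law}(Y\mid\W)\,\|\,\mathsf p\bigr)
\]
are finite. Let $\bxi\sim N(\mathbf 0,\gamma I/L)$ be independent of $(\W,Y)$, and put $\Z=\W+\bxi$ and $\bmu=\E[\W-L\bxi\mid\Z]$. Then one step $\W'=\W+\gamma r\x$ with response $Y$ satisfies
\begin{equation}\label{eq:step}
\KL(\W'\|\pi)\le K+(\eta-\x^T\w^\circ)\E r-c\bigl\{(\E r)^2+\E(\x^T\bmu-\eta)^2\bigr\}+C\kappa+Ce^{-L}.
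\end{equation}
Moreover, with $\gamma'=(1+1/L)\gamma$ and $\tilde K=\KL(\Z\|N(\w^\circ,\gamma'I))$,
\begin{equation}\label{eq:lsi}
\tilde K\le K\qquad\text{and}\qquad 2\gamma\tilde K\le\E\|\bmu-\w^\circ\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
The first part of \eqref{eq:lsi} is data processing. The density $\nu$ of $\Z$ satisfies $\nabla\log\nu(\Z)=-(L/\gamma)\E[\bxi\mid\Z]$. Hence $\bmu=\Z+\gamma'\nabla\log\nu(\Z)$, and the score of $\nu$ relative to $N(\w^\circ,\gamma'I)$ is $(\bmu-\w^\circ)/\gamma'$. The second part now follows from (F1). It remains to prove \eqref{eq:step}.

\emph{Reductions.} If $\x=0$, then $\W'=\W$ and $\E r=\frac14\mathsf p_0(e^\eta-1)+O(\sqrt\kappa)$. So $\eta\E r\ge c\{\eta^2+(\E r)^2\}-C\kappa$, which gives \eqref{eq:step}.

If $\x\ne0$, choose $\w^1$ with $\x^T\w^1=\eta$. The difference $\KL(\W\|\pi)-\KL(\W\|N(\w^1,\gamma I))$ equals $\langle\E\W,\w^1-\w^\circ\rangle/\gamma$ plus a constant. The step changes it by $(\eta-\x^T\w^\circ)\E r$. We may therefore assume that $\x^T\w^\circ=\eta$. Write $u=\x^T\W$.

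\emph{The exchange move.} Let $\V=\W+\gamma Y\x$ if $Y\ne*$, and let $\V=\W$ otherwise. Put $\omega(\bv)=\sigma(\x^T\bv-\tau/2)$. Under the reference law $\pi\otimes\mathsf p$, the odds of $Y=1$ against $Y=0$ given $\V=\bv$ are
\[
e^\eta\pi(\bv-\gamma\x)/\pi(\bv)=e^{\x^T\bv-\tau/2}.
\]
For $Y\ne*$, the move draws $\tilde y\sim{\rm Bernoulli}(\omega(\V))$ and sets $\W'=\V-\gamma\tilde y\x$. Thus it resamples $(\W,Y)$ from the reference conditional law given $(\V,\mathbf 1\{Y\ne*\})$.

We have $\KL((\W,Y)\|\pi\otimes\mathsf p)=K+\kappa$. By the chain rule and data processing, the divergence after this move is at most $K+\kappa-\mathcal D_1$, where
\[
\mathcal D_1=\E\Bigl[\mathbf 1\{Y\ne*\}\,\KL\bigl({\rm law}(Y\mid\V,Y\ne*)\,\|\,{\rm Bernoulli}(\omega(\V))\bigr)\Bigr].
\]
For a bounded function $\varphi$, put $\mathcal N(\varphi)=\|\varphi(\W)\|_{L^2}+\|\varphi(\W+\gamma\x)\|_{L^2}$. Pinsker's inequality and Cauchy--Schwarz give
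\[
\bigl|\E[\mathbf 1\{Y\ne*\}\varphi(\V)(Y-\omega(\V))]\bigr|\le\sqrt{\mathcal D_1/2}\;\mathcal N(\varphi).
\]
Taking $\varphi=1$ shows that the mean of $r$ under this move has square at most $2\mathcal D_1$.

In general, with $p_y(\W)=\Pr(Y=y\mid\W)$, the expectation on the left equals
\[
\E\bigl[p_1(\W)\{(1-\omega)\varphi\}(\W+\gamma\x)-p_0(\W)\{\omega\varphi\}(\W)\bigr].
\]
By Pinsker's inequality, replacing $p_y(\W)$ by $\mathsf p_y$ changes it by at most $\sqrt{\kappa/2}\,\mathcal N(\varphi)$. At $\W+\gamma\x$ we have $(1-\omega)/\omega=e^{-u-\tau/2}$. Writing $h=\omega\varphi$, we obtain
\begin{equation}\label{eq:stein}
\bigl|\E[h(\W)-e^{\eta-u-\tau/2}h(\W+\gamma\x)]\bigr|\le M\sqrt{\mathcal D_1+\kappa}\;\mathcal N(h/\omega)
\end{equation}
whenever $h/\omega$ is bounded.

\emph{The restoring move.} We have $\tau\le1/6$, $L\tau\le1/3$ and $0\le\chi'\le2$. So this move is a diffeomorphism with Jacobian $1-\tau\chi'(u)$, and it changes the divergence by
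\[
\E\bigl[-\log(1-\tau\chi'(u))-\chi(u)(u-\eta)+\tau\chi(u)^2/2\bigr].
\]
Since $f'\le Lf$, the first term is at most $2\tau\chi'(u)\le f(u)+f(-u)$. Also $\chi(u)^2\le f(u)^2+f(-u)^2$. The change is therefore at most
\[
-\sum_\pm\E\Bigl[f(\pm u)\bigl\{\pm(u-\eta)-1-\tau f(\pm u)/2\bigr\}\Bigr].
\]
If $\pm u\ge B+4$, then $\pm(u-\eta)\ge4$ and $f(\pm u)\le|u-\eta|$, so the expression in braces is at least $|u-\eta|/2$. If $\pm u<B+4$, then $f(\pm u)\le e^{-L(B+5\mp u)}$, and the whole integrand is $O(e^{-L})$. Hence the divergence after this move is at most $K-\mathcal D_2+Ce^{-L}$, where
\[
\mathcal D_2=\frac12\sum_\pm\E\bigl[f(\pm u)\,|u-\eta|\,\mathbf 1\{\pm u\ge B+4\}\bigr].
\]
Put $B_1=4B+10$. If $\pm(u-\eta)>B_1$, then $f(\pm u)\ge\pm u-B-5\ge|u-\eta|/2$. These bounds give
\begin{equation}\label{eq:wall}
\E\chi(u)^2\le2\mathcal D_2+Ce^{-L},\qquad \E\bigl[(u-\eta)^2\mathbf 1\{|u-\eta|>B_1\}\bigr]\le4\mathcal D_2 .
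\end{equation}

\emph{From differences to derivatives.} Let $\zeta=L\x^T\bxi$, which is centered normal with variance $L\tau\le\alpha$. Put $z=z(\w,\bxi)=\x^T\w-\eta-\zeta$, so that $\E[z(\W,\bxi)\mid\Z]=\x^T\bmu-\eta$. Let $\bar\psi(z)=\psi(z)\mathbf 1\{|z|\le2B_1+1\}$, with $\psi$ from Lemma~\ref{lem:scalar}. For a bounded function $F$ with $\E F(\Z)^2\le1$, define
\[
h(\w)=\E_{\bxi}[F(\w+\bxi)\bar\psi(z)].
\]
Shifting the Gaussian variable by $\gamma\x$ gives
\[
h(\w+\gamma\x)=\E_{\bxi}\bigl[F(\w+\bxi)e^{\zeta-L\tau/2}\bar\psi(z+\alpha)\bigr].
\]
The expectation in \eqref{eq:stein} is therefore
\[
\E\bigl[F(\Z)\{\bar\psi(z)-e^{-z-\alpha/2}\bar\psi(z+\alpha)\}\bigr].
\]
Whenever $\bar\psi(z)$ or $\bar\psi(z+\alpha)$ is nonzero, we have $|\x^T\w|\le C+|\zeta|$. In that case $1/\omega(\w)$ and $1/\omega(\w+\gamma\x)$ are at most $Ce^{|\zeta|}$. By Cauchy--Schwarz in $\bxi$, both $(h/\omega)(\w)^2$ and $(h/\omega)(\w+\gamma\x)^2$ are at most $C\E_{\bxi}F(\w+\bxi)^2$. So $h/\omega$ is bounded and $\mathcal N(h/\omega)\le C$.

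By Lemma~\ref{lem:scalar}, the expression in braces differs from $z$ by at most $Ce^{-L}+C|z|\mathbf 1\{|z|>2B_1\}$. Furthermore,
\[
z^2\mathbf 1\{|z|>2B_1\}\le4(u-\eta)^2\mathbf 1\{|u-\eta|>B_1\}+4\zeta^2\mathbf 1\{|\zeta|>B_1\}.
\]
By \eqref{eq:wall} and $\operatorname{Var}\zeta\le1/L$, the right side has mean at most $16\mathcal D_2+Ce^{-L}$. Thus \eqref{eq:stein} gives
\[
\E[F(\Z)z]\le C(\mathcal D_1+\mathcal D_2+\kappa+e^{-L})^{1/2}.
\]
The supremum of the left side over $F$ is $\|\x^T\bmu-\eta\|_{L^2}$. Adding the bounds on the mean of $r$ under the two moves, we get
\[
(\E r)^2+\E(\x^T\bmu-\eta)^2\le C(\mathcal D_1+\mathcal D_2+\kappa+e^{-L}).
\]
Finally, by convexity of the divergence over the fair coin,
\[
\KL(\W'\|\pi)\le K+\kappa/2-(\mathcal D_1+\mathcal D_2)/2+Ce^{-L}.
\]
The last two displays prove \eqref{eq:step}.
\end{proof}

Let $P=\bigotimes_iP_i$ be the true law of $\y$. We next run the chain on data from an arbitrary law $P'$.

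\begin{lemma}\label{lem:mean}
There is a constant $A_0$ with the following property. Suppose that Assumptions~\ref{ass:y} and \ref{ass:x} hold, that $n\ge CH\log^3n$, and that $|S\cup\bar G|\le s$. Let $\y\sim P'$ with $\KL(P'\|P)\le t$, and put $\beta=(t+1)/n$. Then the output of Algorithm~\ref{alg:chain} satisfies
\begin{align}
\|\E\W^{\rm out}-\w_S^*\|^2+n^{-1}\|\E\br\|^2&\le C\{a(S)+\beta\},\label{eq:M1}\\
n^{-1}\langle X_{\bar G\setminus S}\w^*_{\bar G\setminus S},\E\br\rangle&\ge c\,a(S)-C\beta .\label{eq:M2}
\end{align}
\end{lemma}

\begin{proof}
Write $a=a(S)$ and $\be=X_{\bar G\setminus S}\w^*_{\bar G\setminus S}$. Then $e_i=\eta_i-\x_{i,S}^T\w_S^*$ and $\|\be\|^2\le Mna$. Throughout the run, $\gamma_0\le\gamma\le3\gamma_0$. Given $A_0\ge1$, the sample size condition with a large enough constant ensures that $(L+1)\gamma H\le1/L$. So Lemma~\ref{lem:step} applies at every step with $\w^\circ=\w_S^*$, and $\gamma\le M$. Until $A_0$ is fixed below, no constant depends on it.

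\emph{One step.} Call the indices used so far, together with the lengths of the completed epochs, the \emph{schedule}. Condition on it, and let $K$, $\tilde K$ and $\bmu$ refer to the conditional law of the current state. The next index $I$ is uniform on the set $\mathcal U$ of unused indices and is independent of $(\y,\W)$. Note that $|\mathcal U|\ge n/2$. Let $\kappa_i$ and $\rho_i$ be the values of $\kappa$ and $\E r$ when $I=i$.

The state is a function of $\y_{\mathcal U^c}$ and independent randomness. By convexity,
\[
\kappa_i\le\E\,\KL\bigl(P'(y_i\mid\y_{\mathcal U^c})\,\|\,P_i\bigr).
\]
Divergence from a product measure is superadditive over coordinates, so $\sum_{i\in\mathcal U}\kappa_i\le t$. The average of $\kappa_I$ is therefore at most $2t/n$.

Along a fixed schedule, the chain rule shows that the successive values of $\kappa$ also sum to at most $t$. The initial divergence is $K_0=\|\w_S^*\|^2/(2\gamma_0)\le Cn$. Using $e_i\rho_i-c\rho_i^2\le Ce_i^2$ in \eqref{eq:step}, and $\tilde K\le K$ at the ends of epochs, we get the crude bound $\tilde K\le K\le C(n+t)$ for every schedule.

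Given its size, $\mathcal U$ is a uniformly random subset. Apply (F3) to the rows of $X_{S\cup\bar G}$. Except on a set of schedules of probability $n^{-2}$,
\[
\frac1{|\mathcal U|}\sum_{i\in\mathcal U}\E(\x_{i,S}^T\bmu-\eta_i)^2\ge\frac{\E\|\bmu-\w_S^*\|^2+a}{2M}\ge\frac{2\gamma_0\tilde K+a}{2M}.
\]
Here we used \eqref{eq:lsi} and the fact that $\bmu$ does not depend on $i$. By the crude bound, the exceptional schedules contribute at most $C(n+t)n^{-2}\le C\beta$ to the mean of $\gamma_0\tilde K+a$. Also $e^{-L}\le\beta$. Averaging \eqref{eq:step} over $I$ and over the schedule gives
\begin{equation}\label{eq:balance}
\E K_{\rm next}\le\E K+\E[e_I\rho_I]-c\,\E\rho_I^2-c\gamma_0\E\tilde K-ca+C\beta .
\end{equation}

\emph{The epochs.} The index $I$ is marginally uniform on $\{1,\dots,n\}$, so
\[
\E[e_I\rho_I]-c\,\E\rho_I^2\le C\E e_I^2\le Ca.
\]
Imagine an epoch continued for all $N$ steps, and let $\tilde K_j$ be the value of $\tilde K$ after $j$ of them. The actual length is uniform and independent of everything else. Hence the mean divergence at the start of the next epoch is $N^{-1}\sum_{j<N}\E\tilde K_j$. Summing \eqref{eq:balance} gives
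\[
\frac1N\sum_{j<N}\E\tilde K_j\le\frac{\E K_{\rm start}}{c\gamma_0N}+\frac{C(a+\beta)}{\gamma_0}.
\]
Since $\gamma_0N\ge A_0/8$, the first coefficient is at most $1/2$ when $A_0$ is large. After $L$ epochs,
\begin{equation}\label{eq:Kout}
\E K^{\rm out}\le2^{-L}K_0+C(a+\beta)/\gamma_0\le C(a+\beta)/\gamma_0,
\end{equation}
because $2^{-L}\le\beta$ and $\gamma_0K_0\le C$. By (F2) and Jensen's inequality, $\|\E\W^{\rm out}-\w_S^*\|^2\le C(a+\beta)$.

\emph{The last $\lfloor n/4\rfloor$ steps.} Over these steps, $\sum\E[e_I\rho_I]=\langle\be,\E\br\rangle$. Each index is used at most once, so Cauchy--Schwarz gives $\sum\E\rho_I^2\ge\|\E\br\|^2$. Sum \eqref{eq:balance}, and use \eqref{eq:Kout} together with $1/\gamma_0\le n/A_0$:
\[
\langle\be,\E\br\rangle\ge c\|\E\br\|^2+cna-Cn\beta-Cn(a+\beta)/A_0 .
\]
Now fix $A_0$ so large that also $C/A_0\le c/2$. This proves \eqref{eq:M2}. Combining the display with $\langle\be,\E\br\rangle\le\frac c2\|\E\br\|^2+Cna$ completes the proof of \eqref{eq:M1}.
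\end{proof}

\begin{lemma}\label{lem:uniform}
Under the assumptions of Lemma~\ref{lem:mean}, let $\y\sim P$. Consider at most $\sqrt n$ adaptively chosen calls ${\rm Fit}(S)$ with $|S\cup\bar G|\le s$. There is a constant $C_0\ge1$ such that, with probability at least $1-1/m$, all calls satisfy \eqref{eq:U1} and \eqref{eq:U2}. For $t\ge1$, outside a further event of probability $e^{-t}$, they also satisfy
\begin{equation}\label{eq:U3}
\|\hat\w^S-\w^*\|^2\le C_0\Bigl\{a(S)+\frac{q|S|+D(S)\log m+t}{n}\Bigr\}.
\end{equation}
\end{lemma}

\begin{proof}
First replace the averages over runs by the exact conditional means given $\y$. These are fixed functions of $\y$ for each $S$.

Suppose that a function $F(\y)$ satisfies $\E_{P'}F\le x$ whenever $\KL(P'\|P)\le t$. Then $P(F>x)\le e^{-t}$. Otherwise $P'=P(\,\cdot\mid F>x)$ would have divergence less than $t$ and $\E_{P'}F>x$.

Apply this to the linear functionals controlled by Lemma~\ref{lem:mean}. For the norms, use $\|X_J\|^2\le Mn$ and a $\frac12$-net of the unit sphere with at most $5^{q|J|}$ points. For fixed $(S,J)$ with $|J|\le s$, with probability at least $1-3e^{-t}$,
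\begin{align*}
\|\bv_J^S\|^2+\|(\hat\w^S-\w^*)_{J\cap S}\|^2&\le C\{a(S)+(q|J|+t+1)/n\},\\
\langle\w^*_{\bar G\setminus S},\bv^S_{\bar G\setminus S}\rangle&\ge c\,a(S)-C(t+1)/n .
\end{align*}
For $(S,J)=(\bar G,\emptyset)$ there is nothing to prove. For every other pair take $t=7\{D(S)+|J|\}\log m$. The total failure probability is at most
\[
3\{(1+m^{-7})^{2m}-1\}\le12m^{-6}\le1/(2m).
\]
This gives \eqref{eq:U1} for all $S$ simultaneously, and the choice $J=\emptyset$ gives \eqref{eq:U2}.

For \eqref{eq:U3}, take $J=S$ and replace $t$ by $t+2+2D(S)\log m$. The union bound applies because $\sum_Sm^{-2D(S)}\le e^{1/2}$ and $3e^{-3/2}<1$.

It remains to bound the Monte Carlo error. A restoring move does not increase $\|\W\|$, since $0\le\chi(u)/u\le2$ and $\tau\le1$. An exchange move increases it by at most $\gamma\sqrt H\le C$. Each of the $L+1$ Gaussian vectors has mean squared norm at most $\gamma MH\le M$. So, conditionally on $\y$, the largest value of $\|\W\|^2$ during a run has mean at most $Cn^2$. Since $|r_i|\le1+2\sqrt H\max\|\W\|$, the conditional mean of $\|\W^{\rm out}\|^2+\|\br\|^2/n$ is at most $Cn^3$.

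By Chebyshev's inequality, the average of $(\W^{\rm out},\br/\sqrt n)$ over $mn^5$ fresh runs is within $n^{-1/2}$ of its conditional mean, except with probability $C/(mn)$. Over all calls this probability is at most $1/(2m)$. Errors of this size only change $C_0$. Indeed, $\Lambda\ge1/n$, inequality \eqref{eq:U1} is trivial for $J=\emptyset$, and inequality \eqref{eq:U2} is trivial for $S=\bar G$.
\end{proof}

\begin{lemma}\label{lem:moments}
There is an absolute constant $C$ with the following property. For $|\eta|\le2$, $T\ge1$ and $0\le\epsilon\le e^{-CT}$, there are random variables $\delta^0,\delta^1\in[-1,1]$ with $\E\delta^0=0$, $\E\delta^1=\epsilon$ and
\[
\E\sigma(\eta+\delta^0)^j=\E\sigma(\eta+\delta^1)^j,\qquad j=0,\dots,T.
\]
\end{lemma}

\begin{proof}
Choose an absolute constant $h>0$ such that $[\sigma(\eta)-h,\sigma(\eta)+h]\subset\sigma([\eta-1,\eta+1])$ for all $|\eta|\le2$. Let $d$ be the odd integer in $\{T+1,T+2\}$. For $z\in[\sigma(\eta)-h,\sigma(\eta)]$, put mass $2^{1-d}\binom dl$ at $z+lh/d$, for $l=0,\dots,d$. The even indices define one probability law and the odd indices define another. By continuity, choose $z$ so that $\logit$ has mean $\eta$ under the even law.

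The odd law minus the even law is $2^{1-d}$ times a forward difference of order $d$. It therefore annihilates polynomials of degree at most $T$. Since $d$ is odd,
\[
\logit^{(d)}(x)=(d-1)!\,\{x^{-d}+(1-x)^{-d}\}\ge(d-1)! .
\]
So the mean of $\logit$ under the odd law exceeds $\eta$ by at least $2^{1-d}(h/d)^d(d-1)!\ge e^{-CT}$. Let $\sigma(\eta+\delta^0)$ have the even law. Let $\sigma(\eta+\delta^1)$ have the mixture of the two laws under which $\logit$ has mean $\eta+\epsilon$.
\end{proof}

\end{document}
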